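\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{coro}[defn]{Corollary}
\newtheorem{lema}[defn]{Lemma}
\newcommand{\Acc}{\mathit{CAcc}}
\newcommand{\Fail}{\mathit{CFail}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{How Many Checksum Bits Does\\ the TTP Membership Algorithm Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stations running the TTP protocol can compare their membership vectors implicitly, through a CRC. The proof of clique avoidance by Bouajjani and Merceron assumes that different vectors always give different CRCs. We remove this assumption and determine how long the checksum must be on a ring of $N$ stations. We suppose that all comparisons are implicit and that the checksum separates the two hypotheses tested by the acknowledgment mechanism, as a CRC does.

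For every linear checksum of at most $N-3$ bits, a single fault in a suitable stable state leaves active stations in disagreement forever. If the checksum may be any function of the vector, the optimal length is $(\frac14+o(1))\log_2^2N$. If it may also depend on the sender, then $\lceil\log_2N\rceil$ bits are necessary and sufficient to reproduce the ideal protocol. The upper bounds hold for any number of faults and re-integrations, while the lower bounds use one fault.
\end{abstract}

\noindent{\bf Keywords:} fault-tolerant protocols, group membership, clique avoidance, checksums

\section{Introduction}

A protocol is verified on a model, and some of its components are idealized in that model. Checksums are a common case: comparing two checksums is modeled as comparing the data behind them. A short checksum has collisions, so this is never literally true. It may still be harmless, because the protocol may never compare two colliding values, or may recover when it does.

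In this paper, we examine this idealization for the membership algorithm of TTP. There, $N$ stations broadcast in turn, and each keeps a vector of $N$ bits telling whose last frame it has accepted. In the frames called N-frames the vector is not transmitted. It only enters the calculation of the CRC, which the receiver repeats with its own vector. A station that has not accepted a majority of the frames of the last round leaves.

Bauer and Paulitsch \cite{BP00} proved that the active stations agree again after one fault. Bouajjani and Merceron \cite{BM05} extended this to any number of faults, with re-integration. They assume that different vectors never produce the same CRC, and they warn that N-frames may not satisfy this. Taken literally, the assumption requires a checksum about as long as the vector. We ask how long the checksum really has to be, and whether a CRC is a good choice. Throughout, all frames are N-frames. We only consider checksums that give different values to the two hypotheses ``my frame was received'' and ``my frame was lost'', since acknowledgment is impossible otherwise.

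Our first result is that the idealization can be realized with $\lceil\log N\rceil$ bits, and with no fewer. (Logarithms are in base $2$.) Whatever the faults, the ideal protocol only compares special pairs of vectors, and these are told apart by the name of the last station accepted before the sender. With this checksum the protocol has exactly the runs of the ideal one.

Next, we show that a CRC does not have this property, and that the protocol need not recover from its collisions. For every linear checksum of $b\le N-3$ bits, there is a stable state from which one fault produces a permanent disagreement. All stations of that state remain active, and some of them reject each other's frames in every round. If moreover $N\ge 2b+2$, this happens from the state where all $N$ stations are active, after at most two faults which may be arbitrarily far apart. For a CRC of $24$ bits the two thresholds are $27$ and $50$ stations, whatever the polynomial.

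Finally, we consider checksums which, like a CRC, apply the same function to the vector in every slot, but which need not be linear. We prove that their optimal length is
\[
\bigl(\tfrac14+o(1)\bigr)\log^2N .
\]
This many bits are needed merely to reach agreement eventually after one fault from every stable state. They are also enough to reproduce the ideal protocol under any number of faults. The lower bound uses a theorem on intersecting set systems from \cite{ALWZ}. The upper bound is a construction computable in polynomial time.

Section~\ref{desc} describes the protocol and the requirements on checksums. Section~\ref{exact} proves the bound $\lceil\log N\rceil$. Section~\ref{linear} shows how a collision becomes a permanent disagreement and applies this to CRCs. Section~\ref{static} proves the bound $\frac14\log^2N$. Section~\ref{concl} discusses related work and open questions.

\section{Description of the Protocol}
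\label{desc}

We use the protocol of \cite[Section 2]{BM05}, with the checksum as a parameter. The stations form a ring $S=\{0,\dots,N-1\}$, with $N\ge3$, and time slot $t$ belongs to station $t\bmod N$. A \emph{round} consists of $N$ consecutive slots. An \emph{arc} is a set of stations that are consecutive on the ring.

\subsection{Local Information}

An active station $s$ holds two counters $\Acc_s$ and $\Fail_s$, and a membership vector, which we view as a set $m_s\subseteq S$ containing $s$.

A \emph{checksum of length $b$} is a family $h=(h_j)_{j\in S}$, where $h_j$ maps the sets containing $j$ to $\{0,1\}^b$. A frame sent by $j$ carries $h_j(m_j)$. A \emph{fault} damages one frame at an arbitrary set of receivers. When a receiver \emph{tests} a set $X$ against the frame of $j$, the test passes if the frame is undamaged at this receiver and
\begin{equation}\label{test}
h_j(X\cup\{j\})=h_j(m_j).
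\end{equation}
In the \emph{ideal protocol}, condition (\ref{test}) is replaced by $X\cup\{j\}=m_j$.

Each receiver $s$ tests $m_s$. If the test passes, $s$ \emph{accepts} the frame: it adds $j$ to $m_s$ and increments $\Acc_s$. Otherwise it \emph{rejects} the frame: it removes $j$ from $m_s$ and increments $\Fail_s$. If the slot is silent, $j$ is removed and no counter changes.

We call $h$ \emph{static} if $h_j(X)=h(X)$ does not depend on $j$. We call it \emph{linear} if in addition $h(X\sd Y)=h(X)\oplus h(Y)$, where $\sd$ is symmetric difference. A CRC with a generator polynomial of degree $b\geq1$ and constant term $1$ acts as a linear checksum of length $b$. Indeed, the header and data of an undamaged frame contribute equally to both sides of (\ref{test}). The test therefore passes exactly when the generator divides the difference of the two vectors.

\subsection{Implicit Acknowledgment}

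After sending, $s$ also follows the hypothesis that its frame was lost. We record this hypothesis in a \emph{shadow vector} $m'_s$, initially $m_s\setminus\{s\}$, which is discarded as soon as $s$ accepts a frame. Until then, whenever $s$ rejects the frame of a station $j$, it also tests $m'_s$ against that frame. The first time such a test passes ({\tt CheckIb} in \cite{BM05}), $j$ is added to $m'_s$. The second time ({\tt CheckIIb}), $s$ leaves the active state. If the test fails or the slot is silent, $j$ is removed from $m'_s$. The checks {\tt Ia} and {\tt IIa} of \cite{BM05} are the ordinary tests of $m_s$.

\subsection{Clique Avoidance and Re-integration}

At the start of its slot, an active station $s$ leaves the active state, without sending, if $\Acc_s\le\Fail_s$. Otherwise it sends, and sets $\Acc_s=1$ and $\Fail_s=0$.

An inactive station may re-integrate. It copies the vector of an active station and updates it as a receiver. It resets its counters to $0$ in its first slot, which is silent. In its next slot, if $\Acc_s>\Fail_s$, it adds itself to its vector, sends, and is active again. Otherwise it gives up.

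\subsection{Requirements on the Checksum}

Let $W\subseteq S$ with $|W|\ge3$. A \emph{stable state with set $W$} is the state after a fault-free round in which exactly the stations of $W$ have sent, all holding the vector $W$, the others being inactive. As in \cite{BM05}, runs start in an arbitrary stable state.

For $j\in X$, let $\pred_j(X)$ be the first element of $X$ in the cyclic list $j-1,j-2,\dots,j$.

\begin{defn}
A checksum $h$ is
\begin{enumerate}
\item \emph{sensitive} if $h_j(X)\ne h_j(X\setminus\{\pred_j(X)\})$ whenever $j\in X$ and $|X|\ge2$;
\item \emph{safe} if, in every run with one fault and no re-integration, the active stations eventually have equal vectors;
\item \emph{exact} if every test in every run of the ideal protocol, with any faults and re-integrations, has the same outcome when it is made with $h$.
\end{enumerate}
\end{defn}

Sensitivity says that {\tt CheckIa} and {\tt CheckIb} compute different values. It excludes, for instance, the constant checksum, which is safe only because it never detects a disagreement. For static $h$, it means that $h(X)\ne h(X\setminus\{s\})$ whenever $s\in X$ and $|X|\ge2$. Every CRC is sensitive.

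By induction on the slots, the protocol with an exact checksum has the same runs as the ideal protocol. It thus inherits everything proved about the latter. In particular, an exact checksum is safe, because the ideal protocol restores agreement after a fault \cite{BP00,BM05}.

\subsection{Example}
\label{example}

Take $N=6$ and the CRC with generator $z^3+z+1$, so that $h(X)=\sum_{i\in X}z^i \bmod (z^3+z+1)$. It detects all differences of one or two bits. Let station $2$ be inactive, and suppose that the frame of station $0$ is damaged at stations $1$, $4$ and $5$.

\begin{center}
\begin{tabular}{c|cc|cc}
\hline\hline
after the slot of & vector of $0,3$ & CRC & vector of $1,4,5$ & CRC\\
\hline
$0$ & $\{0,1,3,4,5\}$ & $001$ & $\{1,3,4,5\}$ & $000$\\
$1$ & $\{0,3,4,5\}$ & $011$ & $\{1,3,4,5\}$ & $000$\\
$3$ & $\{0,3,4,5\}$ & $011$ & $\{1,4,5\}$ & $011$\\
\hline\hline
\end{tabular}
\end{center}

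Each detected disagreement adds one station to the difference of the two vectors, until this difference is invisible to the CRC. The frames of $4$ and $5$ are then accepted by everybody. In all later rounds, $0$ and $3$ reject the frame of $1$, while $1$, $4$ and $5$ reject the frames of $0$ and $3$. Every station accepts at least three frames out of five, and none rejects two in a row. So no station leaves and the vectors never change again.

\section{Proving Exactness with $\lceil\log N\rceil$ Bits}
\label{exact}

We first show that two stations which have accepted the same frame also agree on the earlier frames. This restricts the pairs of vectors that can be compared, and the checksum follows from this restriction.

At the start of a slot of $j$, list the stations as $j,j+1,\dots,j-1$. This is the order of their latest slots. If $u$ has sent in its latest slot, let $M_u$ be its vector at that moment. Call a set $X$ \emph{coherent} if, for every $u\in X$, station $u$ has sent in its latest slot, and $X$ agrees with $M_u$ on all stations up to $u$ in the list.

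\begin{lema}\label{coherent}
In every run of the ideal protocol, all membership vectors and shadow vectors are coherent at the start of every slot.
\end{lema}

\begin{proof}
In a stable state, $M_u=W$ for all $u\in W$. The vectors are $W$, and the only shadow is $W$ without the last sender. These sets are coherent.

A slot of $j$ moves $j$ from the front of the list to its end, and does not change $M_u$ for $u\ne j$. Hence, if $X$ was coherent before the slot, $X\setminus\{j\}$ is coherent after it. Suppose that $j$ sends. Then $M_j=Y\cup\{j\}$, where $Y$ is the coherent vector that $j$ held before the slot. This includes the case where $j$ is re-integrating. The set $M_j$ is coherent after the slot: for $u\neq j$ the condition is inherited from $Y$, and for $u=j$ it is trivial.

After the slot, every vector or shadow either has the form $X\setminus\{j\}$ with $X$ previously coherent, or belongs to the sender or has passed an ideal test, and then equals $M_j$. Copying a vector also preserves coherence.
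\end{proof}

\begin{defn}
Two distinct sets $U,V\subseteq S$ form a \emph{fork} if $U\cap V\ne\emptyset$ and some arc contains $U\sd V$ but no element of $U\cap V$.
\end{defn}

\begin{prop}\label{forks}
Suppose that a test of the ideal protocol, in a slot of $j$, compares two distinct sets $A$ and $B$. Then $A$ and $B$ form a fork, and $\pred_j(A)\ne\pred_j(B)$.
\end{prop}

\begin{proof}
By Lemma~\ref{coherent}, $A=X\cup\{j\}$ and $B=Y\cup\{j\}$ with $X$ and $Y$ coherent. Let $u$ be the last element of $A\cap B$ in the list $j,j+1,\dots,j-1$. The sets $A$ and $B$ agree up to $u$. This is trivial if $u=j$, and otherwise both $X$ and $Y$ agree with $M_u$ up to $u$. So $A\sd B$ lies in the arc formed by the stations after $u$, which contains no common element. The last element of $A\sd B$ is the predecessor of $j$ in one of the two sets, and does not belong to the other.
\end{proof}

\begin{thrm}\label{pointer}
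The checksum $h_j(X)=\pred_j(X)$, of length $\lceil\log N\rceil$, is sensitive and exact. No shorter sensitive checksum is exact.
\end{thrm}

\begin{proof}
Sensitivity is clear, and exactness follows from Proposition~\ref{forks}.

Let $h$ be sensitive, of length $b$ with $2^b<N$, and fix a station $p$. The $N-1$ values $h_p(\{x,p\})$, $x\ne p$, all differ from $h_p(\{p\})$. Hence $h_p(\{x,p\})=h_p(\{y,p\})$ for two stations $x\ne y$, named so that the cyclic order is $x,y,p$. Run the ideal protocol from the stable state with set $\{x,y,p\}$, and damage the frame of $x$ at $y$ and $p$. Then $y$ sends with vector $\{y,p\}$. Its frame is accepted by $p$ and rejected by $x$. Next, $p$ sends with vector $\{y,p\}$, and $x$ tests $\{x,p\}$. This test fails in the ideal protocol and passes with $h$.
\end{proof}

No new field is needed to use this checksum. A CRC of degree at least $\lceil\log N\rceil$ is injective on any field of $\lceil\log N\rceil$ consecutive bits. It is thus enough to calculate the existing CRC over $\pred_j(m_j)$ in place of $m_j$, and likewise in the tests.

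\section{Losing Clique Avoidance: the Linear Case}
\label{linear}

We now generalize the example of Section~\ref{example}. The first step applies to every static checksum, and will be used again in Section~\ref{static}.

\subsection{A Permanent Disagreement after One Fault}

Let $(U,V)$ be a fork and $W=U\cup V$. List its \emph{difference} $D=U\sd V$ as $x_1,\dots,x_d$ along the arc. These stations send one after the other in the stable state with set $W$. The \emph{side} of $x_i$ is the one of $U$, $V$ that contains it. We call the fork \emph{live} if
\begin{itemize}
\item[(L1)] $|U|>|W|/2$ and $|V|>|W|/2$;
\item[(L2)] the sides of $x_1,x_2,x_3$ alternate, as far as these stations exist, and no three consecutive $x_i$ have the same side.
\end{itemize}
Condition (L1) will keep the clique avoidance mechanism from removing a station, and (L2) will do the same for implicit acknowledgment.

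The fork \emph{collides} if $h(U)=h(V)$. A colliding live fork is \emph{minimal} if there is no colliding live fork whose difference is a proper segment $\{x_r,\dots,x_t\}$ of $D$.

\begin{prop}\label{trap}
Let $h$ be static and sensitive, and let $(U,V)$ be a minimal colliding live fork. From the stable state with set $U\cup V$ there is a run with one fault in which no station leaves, and in which from some time on one station has vector $U$ and another has vector $V$.
\end{prop}

\begin{proof}
Sensitivity gives $d\ge2$, so $|W|\ge3$. Assume $x_1\in U$, so that $x_2\in V$. Divide $W$ into the classes $S_1=U\setminus V$ and $S_0=V$, and damage the frame of $x_1$ exactly at the stations of $S_0$. No station re-integrates. Put
\[
D_t=\{x_1,\dots,x_t\},\qquad U_t=W\setminus(D_t\cap V),\qquad V_t=W\setminus(D_t\cap U).
\]
Then $U_t\supseteq U_d=U$ and $V_t\supseteq V_d=V$. For $1\le t<d$, the pair $(U_t,V_t)$ is a live fork with difference $D_t$. Hence $h(U_t)\ne h(V_t)$ by minimality.

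We first describe the run for as long as no station has left through {\tt CheckIIb}. While all stations of $W$ keep sending, a station $s$ starts its slot with $\Acc_s=|m_s|$ and $\Fail_s=|W|-|m_s|$. All membership vectors below contain $U$ or $V$, so by (L1) every station does send.

After the slot of $x_t$ in the first round, $S_1$ has vector $U_t$ and $S_0$ has vector $V_t$. For $t=1$ this is the effect of the fault. If it holds for $t<d$, then $x_{t+1}$ belongs to both vectors, and their checksums differ. Its frame is therefore accepted by its own class and rejected by the other, which gives the claim for $t+1$.

After the slot of $x_d$, the two vectors are $U$ and $V$, and they stay so. Indeed, every frame now carries $h(U)=h(V)$. A frame from $U\cap V$ is accepted by both classes. A frame from $j\in U\setminus V$ is accepted by $S_1$. It is rejected by $S_0$, since $h(V\cup\{j\})\ne h(V)$ by sensitivity. The case $j\in V\setminus U$ is symmetric. None of these steps changes a vector.

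It remains to exclude a first departure through {\tt CheckIIb}. The departing station $s$ must have rejected the two frames following its own. Now $s$ rejects only frames from members of $D$ in the other class. A station of $U\cap V$ is followed either by another station of $U\cap V$, or by $x_1$ and $x_2$, and it accepts $x_2$. So $s=x_r$, and $x_{r+1},x_{r+2}$ exist and are on the other side. By (L2), $r\ge2$ and $s$ accepts the third frame after its own. Thus $s$ can leave only if its shadow passes the test against the frame of $x_{r+1}$. We show that it does not. Assume $x_r\in U$, the other case being symmetric.

In the first round, this test compares $U_{r-1}\setminus\{x_r\}$ with $V_r=V_{r-1}\setminus\{x_r\}$. These sets form a fork with union $W\setminus\{x_r\}$ and difference $D_{r-1}$. The first contains $(U\setminus\{x_r\})\cup\{x_{r+1}\}$ and the second contains $V$, so (L1) holds. Condition (L2) is inherited. By minimality the test fails.

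In a later round, the test compares the checksum of $U^*=(U\setminus\{x_r\})\cup\{x_{r+1}\}$ with $h(V)=h(U)$. Since $|U|\ge2$, the pair $(U,U^*)$ is a live fork. Its difference $\{x_r,x_{r+1}\}$ is a proper segment of $D$, so the test fails again.
\end{proof}

A colliding live fork with a smallest difference is minimal. This gives the following.

\begin{coro}\label{nolive}
If a static sensitive checksum is safe, then no live fork collides.
\end{coro}

\subsection{Consequences for CRCs}

\begin{thrm}\label{crc}
Let $h$ be a sensitive linear checksum of length $b\le N-3$.
\begin{enumerate}
\item The checksum $h$ is not safe.
\item If also $N\ge2b+2$, a permanent disagreement is reachable from the stable state with set $S$ by at most two faults, without re-integration. If two are used, they can be arbitrarily far apart.
\end{enumerate}
\end{thrm}

\begin{proof}
Call a nonempty set $D$ a \emph{codeword} if $h(D)=0$. A fork collides exactly when its difference is a codeword. Suppose that a codeword $D=\{x_1,\dots,x_d\}$ lies in an arc, and that $P$ is a set of at least two stations outside this arc. Then
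\begin{equation}\label{alt}
U=P\cup\{x_1,x_3,\dots\},\qquad V=P\cup\{x_2,x_4,\dots\}
\end{equation}
is a colliding live fork, because $|P|+\lfloor d/2\rfloor>(|P|+d)/2$.

1. Let $A$ consist of the last $b+1$ stations. Any $b+1$ vectors of $\{0,1\}^b$ are linearly dependent, so $A$ contains a codeword. Let $D\subseteq A$ be one that is minimal for inclusion, and let $P=S\setminus A$. The fork (\ref{alt}) is minimal, and Proposition~\ref{trap} applies to the stable state with set $P\cup D$.

2. Suppose first that some arc of at most $N-2$ stations is a codeword. Use in (\ref{alt}) a shortest such arc and its complement. This fork is minimal and has union $S$, so one fault is enough.

Otherwise, take $A$, $D$ and $P$ from part~1, and damage the frame of station $0$ at the stations of $A\setminus D$. The stations $0,\dots,N-b-2$ send with vector $S$. For $1\le j\le N-b-2$, a station of $A\setminus D$ that is still active tests $S\setminus\{0,\dots,j-1\}$ against the frame of $j$. The test fails, since the arc $\{0,\dots,j-1\}$ is not a codeword. If such a station is still active at its own slot, it has $\Fail\ge N-b-1\ge N/2$, and it leaves. So no station of $A\setminus D$ sends again, and the other stations reject no frame. One round later the system is in the stable state with set $P\cup D$. The fault of part~1 can then be applied in any later round.
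\end{proof}

The vector itself is an exact linear checksum of length $N$. Thus a safe sensitive linear checksum saves at most two bits.

\section{Optimal Checksums: the Static Case}
\label{static}

By Proposition~\ref{forks}, a static checksum that separates the two sets of every fork is exact. By Corollary~\ref{nolive}, a safe sensitive one must separate those of every live fork. We show that the two tasks have asymptotically the same cost.

\subsection{The Lower Bound}

We use the following result. A family of sets is \emph{intersecting} if any two of its members meet.

\begin{thrm}[{\cite[Theorem 4.2]{ALWZ}}]\label{spread}
There is a constant $C\ge2$ with the following property. If $F$ is a nonempty intersecting family of sets of size $\ell\ge1$, and $r\ge C\log(\ell+1)$, then some set $T$ is contained in more than $r^{-|T|}|F|$ members of $F$.
\end{thrm}

Write $[q]=\{1,\dots,q\}$. Call $F\subseteq[q]^\ell$ \emph{interval-free} if there are no two words of $F$ whose set of differing coordinates is a nonempty interval. The \emph{density} of $F$ is $|F|/q^\ell$.

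\begin{lema}\label{density}
If $q\ge r\ge C\log(L+1)$ with $L\geq1$, and $0\le\ell\le L$, then an interval-free set $F\subseteq[q]^\ell$ has density at most $(r/q)^{\log(\ell+1)}$.
\end{lema}

\begin{proof}
We use induction on $\ell$. The cases $\ell=0$ and $F=\emptyset$ are trivial. Otherwise, let $\mu$ be the density of $F$, and view a word $x$ as the set of pairs $(i,x_i)$. Two words of $F$ cannot differ in all coordinates, so $F$ is intersecting. The set $T$ given by Theorem~\ref{spread} prescribes the values of $t=|T|$ coordinates. The words of $F$ with these values have density greater than $(q/r)^t\mu$ in the remaining $\ell-t$ coordinates.

The remaining coordinates form $t+1$ possibly empty intervals. The longest has a length $\ell'<\ell$ with $(\ell'+1)(t+1)\ge\ell+1$; here $t\geq1$ because $T=\emptyset$ cannot satisfy the strict inequality of the theorem. By averaging, we can fix the coordinates in the other intervals without decreasing the density. What is left is an interval-free subset of $[q]^{\ell'}$. The induction hypothesis and $t\ge\log(t+1)$ give
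\[
\mu\le(r/q)^{\,t+\log(\ell'+1)}\le(r/q)^{\log(\ell+1)}.\qedhere
\]
\end{proof}

\begin{thrm}\label{lower}
Every safe sensitive static checksum has length at least $\frac14\log^2N-O(\log N\log\log N)$.
\end{thrm}

\begin{proof}
Let $q=\lfloor\sqrt{(N-1)/2}\rfloor$ and $r=C\log(q+1)$, with $N$ so large that $q\ge r$. Cut the stations $1,\dots,2q^2$ into $2q$ consecutive blocks of size $q$. For $x\in[q]^q$, let $U(x)$ contain station $0$ and, for each $i$, the $x_i$-th station of block $2i-1$ and the $x_i$-th station of block $2i$.

Suppose that $x$ and $y$ differ exactly on a nonempty interval. The corresponding blocks form an arc which contains $U(x)\sd U(y)$ and no common element, so the two sets form a fork. They have equal sizes and they meet, which gives (L1). Each coordinate of the interval contributes four consecutive elements of the difference, with alternating sides, which gives (L2). By Corollary~\ref{nolive}, $h(U(x))\ne h(U(y))$.

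So the values of $h(U(x))$ divide $[q]^q$ into at most $2^b$ interval-free sets, where $b$ is the length of $h$. By Lemma~\ref{density}, $b\ge\log(q+1)\log(q/r)$. Since $\log q=\frac12\log N-O(1)$ and $\log r=O(\log\log N)$, the bound follows.
\end{proof}

\subsection{Construction of the Checksum}

The idea is to name one element $z$ of the set, which we call a \emph{pivot}. If the two sets of a fork have the same pivot, their difference lies on one side of it. We may therefore add the checksums of the left and right parts instead of concatenating them. The length is then the cost of the pivots along one branch of a search tree.

To make pivots cheap, we take them from a sparse subset of $S$. Fix a prime $p$ with $N\le p<2N$. A \emph{sample} is given by a triple $(\alpha,\beta,\tau)$ with $0\le\alpha,\beta<p$ and $1\le\tau\le p$, and stands for the set
\[
R=\{x\in S:(\alpha x+\beta)\bmod p<\tau\}.
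\]
Its name takes $\sigma=3\lceil\log p\rceil$ bits. Intervals of $S$ now refer to the linear order $0<\dots<N-1$.

\begin{lema}\label{hit}
Let $G_1,\dots,G_K$, with $K\geq1$, be subsets of size $m\ge1$ of an interval $I$. Some sample $R$ meets every $G_i$ and satisfies $|R\cap I|\le8K|I|/m$.
\end{lema}

\begin{proof}
Put $\tau=\min(p,\lceil3Kp/m\rceil)$ and $\rho=\tau/p$, so that $\rho\le4K/m$. If $\tau=p$, then $R=S$ works. Otherwise $\rho\ge3K/m$. For uniformly random $\alpha$ and $\beta$, the events $x\in R$ are pairwise independent and have probability $\rho$. By Chebyshev's inequality, $R$ misses a given $G_i$ with probability at most $1/(\rho m)\le1/(3K)$. By Markov's inequality, $|R\cap I|>2\rho|I|$ has probability at most $1/2$. Some choice avoids all these events.
\end{proof}

For an interval $I$, a sample $R$ and a set $X\subseteq I$, we define a binary word $e(I,R,X)$ by induction on $|I|$. Words are padded on the right with zeros when they are added or compared. If $X=\emptyset$, the word is $0$. Otherwise, consider any sample $R'$ and any pivot $z\in X\cap R'$. Let $I^-$ and $I^+$ be the parts of $I$ below and above $z$, and concatenate
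\begin{enumerate}
\item the bit $1$;
\item the bit $0$ if $R'$ is the same sample as $R$, and otherwise the bit $1$ followed by the name of $R'$;
\item the rank of $z$ in $R'\cap I$, written with $\lceil\log|R'\cap I|\rceil$ bits;
\item the word $e(I^-,R',X\cap I^-)\oplus e(I^+,R',X\cap I^+)$.
\end{enumerate}
Let $e(I,R,X)$ be the shortest word obtained in this way, with ties broken lexicographically.

\begin{lema}\label{separate}
Let $X\ne Y$ be subsets of $I$. If some interval contains $X\sd Y$ but no element of $X\cap Y$, then $e(I,R,X)\ne e(I,R,Y)$ after padding.
\end{lema}

\begin{proof}
We use induction on $|I|$. Suppose that the padded words are equal. By the first bit, both sets are nonempty. Fields 2 and 3 can be decoded from left to right, so the two words use the same sample $R'$ and the same pivot $z\in X\cap Y$. The interval of the hypothesis avoids $z$, so $X$ and $Y$ agree on one side of $z$, say on $I^+$. The words for $I^+$ are then equal. Cancelling them in field~4 shows that the padded words for $I^-$ are equal too. This contradicts the induction hypothesis.
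\end{proof}

\subsection{Calculating the Length}

Consider a set of about $2^\ell$ elements in an interval of length $2^a$. A pivot costs about $a-\ell$ bits, and about $\ell$ pivots lie on a branch. This suggests a total of $\ell(a-\ell)\le a^2/4$. However, pivots become more expensive in the parts where the set is sparser. We compensate for this by placing long subintervals near the root of the tree.

For this we use the alphabetic trees of Gilbert and Moore \cite{GM59}. If $w_0,\dots,w_K$ are positive and have sum at most $1$, there is a full binary tree with leaves $0,\dots,K$, in this order, in which leaf $i$ has depth at most $\lceil\log(1/w_i)\rceil+1$.

For integers $0\le\ell\le a$, put $\Phi(a,\ell)=\max_{0\le u\le\ell}u(a-u)$. Then $0\le\Phi(a,\ell)\le a^2/4$, and for $0\le\delta\le\kappa\le\ell$ we have
\begin{equation}\label{phi}
\delta(a-\ell)+\Phi(a-\delta,\ell-\kappa)\le\Phi(a,\ell).
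\end{equation}
Indeed, $u\le\ell-\kappa$ implies $u+\delta\le\ell$, and hence $\delta(a-\ell)+u(a-\delta-u)\le(u+\delta)(a-u-\delta)$. Put also
\[
\lambda=\lceil\log N\rceil,\qquad k=\lceil\sqrt\lambda\,\rceil,\qquad E=\sigma+3\lambda+(k+3)(2k+6)=O(\lambda).
\]

\begin{prop}\label{length}
Let $\emptyset\ne X\subseteq I$, let $|I|\le2^a$ for an integer $a\le\lambda$, and let $\ell=\lfloor\log|X|\rfloor$. For every sample $R$, the length of $e(I,R,X)$ is at most
\[
\Phi(a,\ell)+(\lfloor\ell/k\rfloor+1)E+1 .
\]
\end{prop}

\begin{proof}
We use induction on $\ell$. Put $\kappa=\min(k,\ell)$ and $m=2^{\ell-\kappa}$. Cut $X$, from left to right, into $K<2^{\kappa+1}$ groups of $m$ elements and a remainder of fewer than $m$. By Lemma~\ref{hit}, some sample $R'$ meets every group and has
\[
|R'\cap I|\le2^{\,a-\ell+2\kappa+4}.
\]
Choose in each group one pivot belonging to $R'$. Removing the pivots cuts $I$ into possibly empty intervals $I_0,\dots,I_K$. Each set $X_i=X\cap I_i$ has at most $2m-2$ elements.

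Let $\delta_i$ be the largest integer in $[0,\kappa]$ such that $|I_i|\le2^{a-\delta_i}$. Either $\delta_i=\kappa$ or $|I_i|>2^{a-\delta_i-1}$. Therefore
\[
\sum_{i=0}^K2^{-\delta_i}\le(K+1)2^{-\kappa}+2^{1-a}\sum_{i=0}^K|I_i|\le4 .
\]
The weights $w_i=2^{-\delta_i-2}$ give a tree in which leaf $i$ has depth at most $\delta_i+3$. Its internal nodes, from left to right, correspond to the $K$ pivots.

Since $e$ always takes the shortest candidate, we may bound its length by following this tree, with the sample $R'$ at every node. The name of $R'$ is paid for at most once. Apart from this, fields 1 to 3 take at most $a-\ell+2k+6$ bits per node. The length of field~4 is the larger of the two lengths involved. Hence
\begin{align*}
|e(I,R,X)|&\le\max_i\bigl(\sigma+(\delta_i+3)(a-\ell+2k+6)+|e(I_i,R',X_i)|\bigr)\\
&\le\max_i\bigl(\delta_i(a-\ell)+E+|e(I_i,R',X_i)|\bigr).
\end{align*}
If $X_i$ is empty, its word has length $1$, and by (\ref{phi}) the $i$-th term is at most $\Phi(a,\ell)+E+1$. This covers all $i$ when $\ell\le k$, since then $m=1$. If $X_i$ is not empty, then $\kappa=k$ and $\lfloor\log|X_i|\rfloor\le\ell-k$. The induction hypothesis gives
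\[
|e(I_i,R',X_i)|\le\Phi(a-\delta_i,\ell-k)+\lfloor\ell/k\rfloor E+1,
\]
and (\ref{phi}) completes the proof.
\end{proof}

\begin{thrm}\label{upper}
There is a sensitive exact static checksum of length $\frac14\log^2N+O(\log^{3/2}N)$, computable in time polynomial in $N$.
\end{thrm}

\begin{proof}
Fix a sample $R_0$. For $X\ne\emptyset$, let $h(X)$ consist of $\min X$, written with $\lambda$ bits, followed by $e(S,R_0,X)$, padded to a common length. By Proposition~\ref{length}, the total length is $\lambda^2/4+O(\lambda^{3/2})$. There are polynomially many intervals and samples, so $h(X)$ can be computed by dynamic programming.

Let $(U,V)$ be a fork. If $\min U\ne\min V$, then $h(U)\ne h(V)$. Otherwise the common minimum $z$ lies outside the arc of the fork, and all of $U\sd V$ lies above $z$. The part of the arc above $z$ is an interval, so $h(U)\ne h(V)$ by Lemma~\ref{separate}. Thus $h$ separates every fork, and it is exact by Proposition~\ref{forks}. It is sensitive because $X$ and $X\setminus\{s\}$ form a fork whenever $s\in X$ and $|X|\ge2$.
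\end{proof}

Exact checksums are safe, so Theorems \ref{lower} and \ref{upper} combine as follows.

\begin{coro}
Among sensitive static checksums, the least length of a safe one and the least length of an exact one are both $(\frac14+o(1))\log^2N$.
\end{coro}

\section{Conclusion}
\label{concl}

The ideal comparison of membership vectors can be implemented with a short checksum, for any number of faults. For sensitive checksums, the cost is $\lceil\log N\rceil$ bits in general, $(\frac14+o(1))\log^2N$ bits in the static case, and between $N-2$ and $N$ bits in the linear case. In the last two cases, asking only for eventual agreement after one fault does not change the leading term.

The negative results are worst-case statements about the model of Section~\ref{desc}. They say nothing about the probability of the bad runs. A frame that carries the vector explicitly may also expose the disagreement, and we have not studied schedules that contain such frames.

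\medskip
\noindent{\bf Related Work:}
The closest work is \cite{BM05}, which supplies our model and states the assumption that we remove. Clique avoidance after one fault is proved in \cite{BP00}, a mechanized proof for symmetric faults is given in \cite{Pf00}, and a scenario with two faults is verified automatically in \cite{BFL04}. As far as we know, all these analyses treat the comparison of vectors as an equality test. Paulitsch et al.\ \cite{PMH05} warn that the use of CRCs in dependable systems can violate the assumptions behind the usual coverage estimates, among them the assumption that the protected data are transmitted explicitly. We know of no earlier bounds on the checksum length needed by this algorithm. Katz, Lincoln and Rushby \cite{KLR97} use a single membership bit per frame, in a different protocol with a much more restrictive fault model.

Several of our techniques come from elsewhere. Lemma~\ref{coherent} is the same kind of induction as the log matching property of Raft \cite{OO14}, where checking the preceding entry guarantees agreement on a whole prefix. Treating a zero-error message as a coloring of the pairs that can be confused goes back to Witsenhausen \cite{Wi76}. Adding up contributions level by level resembles the weight assignments that isolate paths in layered graphs \cite{MP19}. The density increment in Lemma~\ref{density} is the standard way of applying the results of \cite{ALWZ}.

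\medskip
\noindent{\bf Future Work:}
The lower bound of Theorem~\ref{pointer} concerns exactness. We do not know how short a sensitive checksum depending on the sender can be if it only has to be safe. It would also be useful to find the least number of explicit frames per round that makes a given CRC safe for every set of active stations.

\end{document}
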